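# Exact PPS Sampling with Bounded Storage under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EB-PPS scheme of Hentschel, Haas and Tian samples at most $n$ items from a stream. Each item appears with probability exactly proportional to its weight, and the proportionality constant is the largest possible. Samples must often obey further constraints, such as quotas, and we determine when this guarantee survives them.

We count stored items. A discarded item is lost for good, but its weight and its role in the constraint may be remembered, and computation is unrestricted. In this model the full guarantee extends to every matroid constraint. Storing $O(n^2\log n)$ items suffices however long the stream is, and this order is necessary in the worst case. If a fraction $\varepsilon\le 1/2$ of the optimal constant may be lost, the storage needed is $\Theta(n\min\{\log(1/\varepsilon),\,n\log n\})$. Conversely, a class of constraints closed under restriction, disjoint union and size truncation admits the full guarantee with bounded storage only if it consists of matroids.

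Exact optimality also requires growing bookkeeping and exponentially many feasibility tests. For one or two matroids we give a polynomial-time variant that forgets all discarded items, remains exactly proportional, and loses only a fraction $\varepsilon$.

## 1. Introduction

Sampling with *probability proportional to size* (PPS) is a standard way to reduce a large stream of weighted items to a manageable set. Hentschel, Haas and Tian [1] showed that exact proportionality is compatible with a hard bound $n$ on the sample size. Their one-pass scheme, EB-PPS, includes item $i$ with probability $\rho w_i$, where
$$\rho=\min\Bigl(\frac1{\max_i w_i},\ \frac{n}{\sum_i w_i}\Bigr).$$
No method achieves a larger constant, even with the whole dataset in memory.

Size is often not the only constraint on a sample, and enforcing a second constraint afterwards destroys proportionality. For example, take $n=2$ and four items of weight 1. Suppose that the first two come from the same contributor and may not appear together. A uniformly random pair contains both with probability $1/6$. If we then drop one of them at random, each appears with probability $5/12$, while the other two items appear with probability $1/2$. Yet choosing one of the first two items and one of the last two gives probability $1/2$ to all four.

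For a general constraint, let $\rho^*$ be the largest $\rho$ such that some random feasible set contains every item $i$ with probability $\rho w_i$. We ask whether a one-pass scheme can attain $\rho^*$ while storing a bounded number of items.

The difficulty is that, at the optimum, certain groups of items must be represented in the sample with probability one. Which groups these are depends on items that have not yet arrived, and there can be exponentially many candidates. A reservoir that meets every candidate only with high probability is therefore inadequate. A deterministic reservoir is inadequate too, since the items it discards get probability zero.

Earlier work does not settle this question. The reservoir schemes in [1, 2, 3] handle only a constraint on size. Edmonds [4] described the achievable inclusion probabilities for one or two matroids when all items are available. Naor, Srinivasan and Wajc [5] study irrevocable online selection with prescribed probabilities, which is lossless for a size bound but not for matchings. Karger [6] and Dughmi, Kalayci and Patel [7] construct small subsets of a matroid that preserve an optimum approximately, or with high probability. To our knowledge, no storage bound independent of the stream length was known to attain $\rho^*$ for general matroids.

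We give such a scheme, *Matroid-Bounded PPS* (MB-PPS), and show that it is optimal in two senses.

- MB-PPS attains $\rho^*$ at all times under any matroid constraint, and it never stores more than $O(n^2\log n)$ items (Theorem 1).
- For $0\le\varepsilon\le1/2$, the worst-case storage needed to attain $(1-\varepsilon)\rho^*$ for matroids is $\Theta(n\min\{\log(1/\varepsilon),n\log n\})$ (Theorems 1–3). The cost of accuracy thus stops growing at a finite value.
- Among classes of constraints with natural closure properties, only classes of matroids permit $\rho^*$ with bounded storage. Every other class needs $\Omega(\varepsilon^{-1/2})$ stored items for some fixed $n$ (Theorem 4).

These results count stored items only. MB-PPS keeps a *catalog* of the weights and the constraint on all items seen, and it is not computationally efficient. Section 4 shows that growing bookkeeping and exponential time are both unavoidable. It then gives an efficient scheme with no catalog that is still exactly proportional.

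Several ingredients come from elsewhere. Our output step is the duality argument behind contention resolution [9, 10], and Theorem 2 is a standard calculation of the kind used in [8]. Our main device is a *guard*. This is an online net, in the sense of Haussler and Welzl [11], that is valid with certainty but contains no item much more often than a random sample would. It combines ghost samples, as in the online net theorem of Alon et al. [12], with a randomized form of pessimistic estimators [13]. The storage lower bound uses random set systems as in [14], turned into matroids as in [15, 16].

## 2. Overview of MB-PPS Sampling

Items $1,2,\ldots$ arrive with positive weights. The stream is fixed in advance but unknown to the scheme. Put $U_t=\{1,\ldots,t\}$ and $W_t=w(U_t)$, where $w(A)=\sum_{i\in A}w_i$. We use the same notation for other vectors.

A *constraint with size bound* $n\ge2$ is a family of *feasible* sets that is closed under subsets, contains all singletons, and has no member larger than $n$. Step $t$ reveals $w_t$ and a constraint on $U_t$ whose restriction to $U_{t-1}$ is the previous constraint. Let $P_t$ be the convex hull of the indicator vectors of the feasible sets, and let
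$$\rho_t^*=\max\{\rho:\rho w\in P_t\}.$$
Singletons are feasible and feasible sets have at most $n$ items, so
$$1/W_t\le\rho_t^*\le n/W_t. \tag{1}$$

A *scheme with $B$ slots* maintains a random reservoir $R_t\subseteq R_{t-1}\cup\{t\}$ with $|R_t|\le B$ always. On demand it outputs a feasible sample $S_t\subseteq R_t$. It may use everything revealed so far. The scheme is *$\varepsilon$-optimal* if, for every stream and every $t$, there is a number $\rho_t\ge(1-\varepsilon)\rho_t^*$ such that
$$\Pr(i\in S_t)=\rho_t w_i\qquad\text{for all } i\le t.$$
It is *optimal* if this holds with $\varepsilon=0$. An optimal scheme has the largest expected sample size of any feasible PPS design.

A constraint is a *matroid* if, whenever $I$ and $J$ are feasible and $|I|<|J|$, some item of $J\setminus I$ can be added to $I$. Size bounds, nested quotas, acyclicity of edges and linear independence of vectors are examples.

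The *rank* $\operatorname{rk}(A)$ is the size of a largest feasible subset of $A$. The *span* of $A$ consists of the items whose addition does not raise its rank, and a *flat* is a set equal to its span. For a matroid, Edmonds [4] showed that
$$P_t=\{y\ge0:\ y(A)\le \operatorname{rk}(A)\text{ for all }A\subseteq U_t\}. \tag{2}$$

MB-PPS uses three operations. We state their functionality here and construct the last two in Section 3. Throughout,
$$K=\lceil200\,n\ln n\rceil,\qquad \beta=\frac1{200n^2},\qquad D=(n+1)\Bigl\lceil10n\ln\frac{n+1}{\beta}\Bigr\rceil .$$

1. **Draw.** A draw occupies one slot, whose content is replaced by item $t$ with probability $w_t/W_t$. At step $t$ it therefore holds item $i$ with probability $w_i/W_t$.

2. **Guard.** There is a guard for each scale $u=2^j$, $j\in\mathbb Z$. It is *active* while $u<W_t\le10nu$. It assigns an integer $g_i\ge0$ to each item arriving in this period and stores the items with $g_i>0$. Earlier items have $g_i=0$. At every active step:
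   - **(G1)** With certainty, $g(U_t)\le4KW_t/u$.
   - **(G2)** With certainty, $g(F\setminus F')\ge K/10$ for all flats $F'\subseteq F$ with $w(F\setminus F')\ge2u$.
   - **(G3)** $\mathrm E[g_i]\le2Kw_i/u$ for every $i$.

3. **Output.** Suppose that a vector $y\ge0$ satisfies
$$y(A)\le \mathrm E[\operatorname{rk}(R_t\cap A)]\qquad\text{for all }A\subseteq U_t. \tag{3}$$
Then Output$(y)$ returns a feasible $S_t\subseteq R_t$ with $\Pr(i\in S_t)=y_i$ for all $i$.

> **Algorithm 1.** MB-PPS
>
> For $t=1,2,\ldots$:
> 1. Update each of $D$ draws.
> 2. Delete every guard with $10nu<W_t$.
> 3. Pass item $t$ to every active guard, creating the guard if necessary.
> 4. Let $R_t$ consist of the items held by the draws and the active guards.
>
> To obtain a sample, call Output$(\rho_t^*w)$. The draws and guards use independent randomness.

**Theorem 1.** *MB-PPS is optimal for all matroid constraints with size bound $n$, and it uses at most $D+80Kn=O(n^2\log n)$ slots.*

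*Proof.* Fix $t$ and omit it from the notation. Active scales are powers of two that are at least $W/(10n)$. Summing (G1) over them shows that the guards hold at most $80Kn$ items. It remains to verify (3) for $y=\rho^*w$.

We first record a property of the draws.

> $(*)$ Let $k\le n+1$, and suppose that $y(A\setminus Z)\ge1/10$ for every flat $Z$ of rank less than $k$. Then the draws that fall in $A$ have rank at least $k$, except with probability at most $\beta$.

To see this, split the draws into $n+1$ equal batches. Let $Z$ be the span of the draws in $A$ from earlier batches. If $\operatorname{rk}(Z)<k$, then by (1) each new draw falls in $A\setminus Z$ with probability at least $1/(10n)$. The batch therefore fails to raise the rank with probability at most $\beta/(n+1)$. A union bound gives $(*)$.

Now fix $A$. Let $q\le n$ be an integer nearest to $y(A)$. Among the flats of rank at most $q$, choose $F$ to minimize $\eta=y(A\setminus F)$.

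If $\eta\ge1/10$, then $(*)$ with $k=q+1$ gives
$$\mathrm E[\operatorname{rk}(R\cap A)]\ge(q+1)(1-\beta)\ge q+\tfrac12\ge y(A).$$

Suppose instead that $\eta<1/10$. Put
$$\delta=q-y(A\cap F)=q-y(A)+\eta<0.6 .$$
By (2) we have $y(F)\le q$, so $\delta\ge0$ and
$$y(F\setminus A)\le\delta. \tag{4}$$
Every flat $Z$ of rank less than $q$ has $y(Z)\le q-1$, so
$$y\bigl((A\cap F)\setminus Z\bigr)\ge1-\delta>0.4 . \tag{5}$$
By $(*)$, the draws in $A\cap F$ have rank less than $q$ with probability at most $\beta$. This alone is not enough, because $\delta$ may be arbitrarily small or zero.

Consider the guard with $5nu<W\le10nu$. Let $Z\subseteq F$ be the span of its items in $A\cap F$, and suppose that $\operatorname{rk}(Z)<q$. By (5) and (1),
$$w(F\setminus Z)>0.4\,W/n>2u.$$
Hence $g(F\setminus Z)\ge K/10$ by (G2). By the definition of $Z$, none of the guard's items in $F\setminus Z$ lies in $A$. Thus $g(F\setminus A)\ge K/10$.

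On the other hand, (G3), (4) and (1) give
$$\mathrm E[g(F\setminus A)]\le\frac{2K\delta}{\rho^*u}\le20Kn\delta .$$
By Markov's inequality, $\Pr(\operatorname{rk}(Z)<q)\le200n\delta$. The guard is independent of the draws, so
$$\mathrm E[\operatorname{rk}(R\cap A\cap F)]\ge q-q\cdot200n\delta\cdot\beta\ge q-\delta .$$

Finally, a stored item of $A\setminus F$ raises the rank by one more. Some draw falls in $A\setminus F$ with probability at least
$$1-(1-\eta/n)^D\ge1-e^{-2\eta}\ge\eta.$$
Therefore $\mathrm E[\operatorname{rk}(R\cap A)]\ge q-\delta+\eta=y(A)$. ∎

When some loss is allowed, the draws suffice on their own.

**Theorem 2.** *For $0<\varepsilon<1$, there is an $\varepsilon$-optimal scheme with $\lceil n\ln(1/\varepsilon)\rceil$ slots for all matroid constraints with size bound $n$.*

*Proof.* Keep $d=\lceil n\ln(1/\varepsilon)\rceil$ independent draws and put $y=\rho^*w$. Let $X_j$ be the rank of those among the first $j$ draws that fall in $A$. Their span has $y$-mass at most $X_j$, so the next draw raises the rank with probability at least $(y(A)-X_j)/n$. By induction,
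$$\mathrm E[y(A)-X_d]\le(1-1/n)^d\,y(A)\le\varepsilon\, y(A).$$
Hence $(1-\varepsilon)y$ satisfies (3). ∎

The next two theorems show that neither the storage bounds nor the class of constraints can be improved.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $0\le\varepsilon\le1/2$, every scheme that is $\varepsilon$-optimal for all matroids with size bound $n$ needs at least*
$$c\,n\min\{\ln(1/\varepsilon),\ n\ln n\}$$
*slots. Here $\ln(1/0)=\infty$.*

*Proof.* Let $L$ denote the minimum, and let $B$ be the number of slots. A stream of $n$ unconstrained items of equal weight forces $B\ge n/2$. We may therefore assume that $L$ exceeds a large absolute constant, and then $n$ is large too. Put
$$k=\min\{\lfloor L\rfloor,\lfloor n/3\rfloor\},\qquad h=\lfloor L/100\rfloor,\qquad N=hk .$$
Then $k$ is large, $1\le h\le(k\ln k)/10$, and
$$\varepsilon\le e^{-L}<3^{-h}/(8k). \tag{6}$$

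*A family of sets.* We claim that an $N$-element set has $h$-element subsets $F_1,\ldots,F_M$ such that

1. $|F_i\cap F_j|\le k$ whenever $i\ne j$;
2. every set of at most $N/2$ elements is disjoint from at least a fraction $3^{-h}/2$ of the $F_j$.

Choose $M=16N3^h$ subsets independently and uniformly. Each avoids a given set of at most $N/2$ elements with probability at least $(1/2-1/k)^h\ge3^{-h}$. By Chernoff's bound, property 2 fails with probability at most $2^Ne^{-2N}<1/2$.

Two of the subsets share more than $k$ elements with probability at most
$$\binom hk\Bigl(\frac hN\Bigr)^k\le\Bigl(\frac{eh}{k^2}\Bigr)^k\le k^{-k/2}.$$
Since $M^2\le256\,k^{6+0.22k}$, property 1 also fails with probability less than $1/2$. This proves the claim.

*A matroid.* Call $S$ feasible if $|S|\le3k$ and $|S\cap F_j|\le2k$ for all $j$. To check the matroid property, let $I$ and $J$ be feasible with $|I|<|J|$. If $|I\cap F_j|=2k$ for two indices $j$, then property 1 gives $|I|\ge3k$, which is impossible. If equality holds for no index, any item of $J\setminus I$ can be added to $I$. If it holds for exactly one index $j$, then $|J\setminus F_j|>|I\setminus F_j|$, and an item of $J\setminus(I\cup F_j)$ can be added. This argument uses only property 1.

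*The stream.* Present $\ell=\lfloor n/(3k)\rfloor$ disjoint copies of this matroid, called blocks, with unit weights. A set is feasible if it is feasible in each block. Let $R$ be the resulting reservoir.

Suppose that $B\le\ell N/4$. By averaging and Markov's inequality, some block has at most $N/2$ items in $R$ with probability at least $1/2$. By property 2, some $F_j$ in this block satisfies
$$\Pr(R\cap F_j=\emptyset)\ge3^{-h}/4. \tag{7}$$

Continue the stream with $2k-1$ items of weight $h$. They belong to this block and to $F_j$, but to no other $F_i$. Write $F_j^+$ for the enlarged set. Property 1 still holds, so the constraint is still a matroid with size bound $n$.

For this stream $\rho^*\ge1/h$. Indeed, partition the old items of each block into $k$ groups of size $h$, with $F_j$ as one of the groups. Select one uniformly random item from each group, together with all the new items. The result is always feasible.

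An $\varepsilon$-optimal scheme therefore has
$$\mathrm E|S\cap F_j^+|\ge(1-\varepsilon)\,2k.$$
But $|S\cap F_j^+|\le2k$ always, and $|S\cap F_j^+|\le2k-1$ when $R\cap F_j=\emptyset$. Hence
$$\Pr(R\cap F_j=\emptyset)\le2k\varepsilon . \tag{8}$$
This contradicts (6) and (7). We conclude that $B>\ell N/4\ge nh/24$. ∎

Call a class of constraints *closed* if it is preserved by renaming items and by the following operations:

- *restriction* to a subset of the items;
- *disjoint union*, where a set is feasible if it is feasible in each part;
- *truncation*, which keeps only the feasible sets up to a given positive size.

**Theorem 4.** *Let $\mathcal C$ be a closed class. An optimal scheme with finitely many slots exists for each size bound $n$, on streams with constraints in $\mathcal C$, if and only if every member of $\mathcal C$ is a matroid. If some member is not a matroid, then for some fixed $n$ every $\varepsilon$-optimal scheme needs $\Omega(\varepsilon^{-1/2})$ slots as $\varepsilon\to0$.*

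*Proof.* Theorem 1 gives sufficiency. Suppose that $H\in\mathcal C$ is not a matroid. Then there are feasible sets $I$ and $J$ with $|J|=|I|+1$ such that no item of $J\setminus I$ can be added to $I$. Choose such a pair with $|I\setminus J|$ minimal.

The set $I\setminus J$ is nonempty, so pick $z$ in it and put $T=I\setminus\{z\}$. Apply minimality to $T$ and an $|I|$-element subset of $J$ containing $I\cap J$. This gives $a\in J\setminus I$ with $T\cup\{a\}$ feasible. Applying it again to $T\cup\{a\}$ and $J$ gives another item $b\in J\setminus I$ with $T\cup\{a,b\}$ feasible. Thus $T\cup\{z\}$ and $T\cup\{a,b\}$ are feasible, while $T\cup\{z,a\}$ and $T\cup\{z,b\}$ are not.

Put $n=|T|+2$ and let $m\ge2$. Present $m+1$ items of weight 1, constrained only by the size bound $n$, and let $R$ be the resulting reservoir.

Any two of these items can now play the roles of $a$ and $b$. Continue the stream with the items of $T$, each of weight $m$, and with $z$, of weight $m-1$. Impose $H$ on $T\cup\{z,a,b\}$, and the size bound $n$ on the whole sample. This constraint and its restrictions belong to $\mathcal C$.

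Here $\rho^*\ge1/m$. To see this, select $T\cup\{a,b\}$ with probability $1/m$. Otherwise select $T\cup\{z\}$ and one of the other $m-1$ items uniformly at random.

Every feasible $S$ satisfies
$$|S\cap\{a,b,z\}|\le1+\mathbf 1[a,b\in S]+\mathbf 1[T\not\subseteq S].$$
For an $\varepsilon$-optimal scheme, $\Pr(T\not\subseteq S)\le|T|\varepsilon$. Taking expectations gives
$$\Pr(a,b\in R)\ge(1-\varepsilon)\frac{m+1}{m}-1-|T|\varepsilon\ge\frac1m-n\varepsilon .$$

This holds for every pair, because the law of $R$ does not depend on how the stream continues. If $\varepsilon\le1/(2nm)$, summing over pairs gives $\binom B2\ge(m+1)/4$. For small $\varepsilon>0$, take $m=\lfloor1/(2n\varepsilon)\rfloor$. For $\varepsilon=0$, let $m\to\infty$. ∎

## 3. Operations on the Reservoir

**Guard.** Fix a scale $u$. The guard cuts an arriving item $i$ into $\lceil Kw_i/u\rceil$ *pieces* of equal *mass*, with total mass $Kw_i/u$. Number the pieces in order of arrival and write $p_j\le1$ for the mass of piece $j$. While the guard is active,
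$$\sum_jp_j\le KW_t/u\le10Kn .$$
Membership in flats and spans for pieces refers to their items.

The guard chooses a bit $\xi_j$ for each piece, and we call the piece *kept* if $\xi_j=1$. The count $g_i$ is the number of kept pieces of item $i$.

Independent Bernoulli$(p_j)$ bits would satisfy (G3), but could violate (G1) or (G2). We construct a potential that is at least 1 whenever there is a violation. We then bias the bits so that the potential stays below 1.

Put $m=40Kn$. Let $\Gamma$ be an auxiliary set of *ghost* pieces, containing each piece $j$ independently with probability $p_j$. The guard never generates $\Gamma$ and only averages over it.

For sets $I,J\subseteq\{1,\ldots,m\}$ of size at most $n$, make the following definitions.

- $Z_j$ is the span of the ghost pieces before $j$ whose positions in the sequence of ghost pieces lie in $I$.
- $Z'_j$ is the span of the kept pieces before $j$ whose positions in the sequence of kept pieces lie in $J$.
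- $a_j=\mathbf 1[j\in Z_j\setminus Z'_j]$.

Set
$$\Psi_j=4^{-K}\prod_{l\le j}\frac{2^{\xi_l}}{1+p_l},\qquad 
M_j^{I,J}=\prod_{l\le j}\Bigl(\frac{2^{-\xi_l}}{1-p_l/2}\Bigr)^{a_l},$$
$$\Phi_j=\Psi_j+e^{-K/3}\sum_{I,J}\mathrm E_\Gamma\bigl[M_j^{I,J}\bigr].$$

The value $\Phi_j$ is determined by the first $j$ pieces and their bits. Write $\Phi_j(0)$ and $\Phi_j(1)$ for its two possible values given the earlier bits. Since $a_j$ does not depend on $\xi_j$,
$$(1-p_j)\Phi_j(0)+p_j\Phi_j(1)=\Phi_{j-1}. \tag{9}$$
Also $m+1\le n^{16}$ and $e^{-K/3}\le n^{-66n}$, so
$$\Phi_0\le4^{-K}+e^{-K/3}(m+1)^{2n}\le\tfrac12 .$$

> **Algorithm 2.** Guard: processing piece $j$
>
> 1. Put $v_0=(1-p_j)\max\{0,1-\Phi_j(0)\}$ and $v_1=p_j\max\{0,1-\Phi_j(1)\}$.
> 2. Set $\xi_j=1$ with probability $v_1/(v_0+v_1)$. Otherwise set $\xi_j=0$.

**Theorem 5.** *For every matroid constraint with size bound $n$, Algorithm 2 is well defined and satisfies (G1)–(G3).*

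*Proof.* By (9), $v_0+v_1\ge1-\Phi_{j-1}$. By induction, the denominator is positive and $\Phi_j<1$ always.

The same inequality shows that the probability of any sequence $\xi_1,\ldots,\xi_j$ is at most its probability under independent Bernoulli bits, multiplied by
$$\prod_{l\le j}\frac{1-\Phi_l}{1-\Phi_{l-1}}\le\frac1{1-\Phi_0}\le2 .$$
Hence $\mathrm E[\xi_l]\le2p_l$, which is (G3).

Now let $j$ be the last piece of item $t$. From $\Psi_j<1$ and $W_t>u$ we get
$$\sum_{l\le j}\xi_l<2K+\frac1{\ln2}\sum_{l\le j}p_l\le\frac{4KW_t}{u}.$$
This is (G1). In particular, at most $m$ pieces are kept.

Suppose that (G2) fails for flats $F'\subseteq F$, and fix the realized bits. The items that precede the guard's activation have total weight at most $u$. So the pieces in $F\setminus F'$ have total mass at least $K$, and fewer than $K/10$ of them are kept.

Let $J$ be the set of positions of the kept pieces in $F'$ that are not spanned by earlier kept pieces in $F'$. Given $\Gamma$, define $I$ in the same way from the ghost pieces in $F$. Both sets have size at most $n$. With these choices, $Z_l\subseteq F$ is the span of all ghost pieces in $F$ before $l$. Likewise, $Z_l'\subseteq F'$ is the span of all kept pieces in $F'$ before $l$.

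A kept piece with $a_l=1$ either lies in $F\setminus F'$ or is one of the pieces indexed by $J$. Therefore
$$\sum_la_l\xi_l\le K/10+n .$$

A piece $l$ in $F\setminus F'$ has $a_l=1$ unless $l\notin Z_l$. Therefore
$$\sum_la_lp_l\ge K-Y,\qquad\text{where } Y=\sum_lp_l\,\mathbf 1[l\in F\setminus Z_l].$$
Whether $l$ is a ghost is independent of $Z_l$, so $\mathrm E_\Gamma Y=\mathrm E_\Gamma|I|\le n$. Also $\mathrm E|\Gamma|\le m/4$. By Markov's inequality, with probability at least $1/2$ we have both $Y\le4n$ and $|\Gamma|\le m$.

On that event $(I,J)$ is one of the pairs in the sum defining $\Phi_j$. Since $K\ge40n$, it contributes
$$M_j^{I,J}\ge e^{(K-4n)/2}\,2^{-K/10-n}\ge2e^{K/3}.$$
It follows that $\Phi_j\ge1$, a contradiction. ∎

**Output.** The catalog determines the law of $R_t$. The scheme can therefore solve a finite linear program for the probabilities $\Pr(S_t=S\mid R_t=R)$, where $S$ ranges over the feasible subsets of $R$. The following standard argument, included for completeness, shows that the program has a solution.

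**Theorem 6.** *Let $R$ be a random subset of a matroid, and let $y\ge0$ satisfy $y(A)\le\mathrm E[\operatorname{rk}(R\cap A)]$ for all $A$. Then some randomized rule selects a feasible $S\subseteq R$ with $\Pr(i\in S)=y_i$ for all $i$.*

*Proof.* Let $Q$ be the set of vectors of inclusion probabilities produced by such rules. It is convex and compact. It is also closed under decreasing coordinates within the nonnegative orthant, because items can be dropped at random. So if $y\notin Q$, some $c\ge0$ satisfies $c\cdot y>\max_{z\in Q}c\cdot z$.

Put $A_\theta=\{i:c_i>\theta\}$. Scan $R$ in decreasing order of $c$, and add each item that keeps the set feasible. The resulting set $S$ has $|S\cap A_\theta|=\operatorname{rk}(R\cap A_\theta)$ for every $\theta$. Hence
$$\mathrm E[c(S)]=\int_0^\infty\mathrm E[\operatorname{rk}(R\cap A_\theta)]\,d\theta\ge\int_0^\infty y(A_\theta)\,d\theta=c\cdot y,$$
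a contradiction. ∎

## 4. Algorithmic Runtime

EB-PPS forgets the items it discards and takes constant amortized time per item. MB-PPS has neither property, and no optimal scheme for general matroids can have them.

**Theorem 7.**

*(a) Suppose that items carry labels from $\{1,\ldots,N\}$, with $N\ge2$, and that feasible sets consist of at most three items with distinct labels. Consider an optimal scheme on streams of at most $N+2$ items with weights in $\{1,N\}$. If its entire state, including stored items and their labels, fits in $s$ bits, then $s\ge\sqrt{N-2}-2$.*

*(b) Let $n=3k$ with $k\ge2$. Suppose that a scheme with $B$ slots is optimal for all matroids with size bound $n$, and learns the constraint only by testing sets of arrived items for feasibility. Then, in the worst case, it makes at least $(k^2/32)^k$ tests on a stream of fewer than $2B+k$ items.*

*Proof.* (a) For a set $X$ of labels, present one item of weight 1 for each label in $X$. Then present two items of weight $N$ with distinct labels $i$ and $j$.

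The total weight is at most $3N$. So $1/\rho^*$ equals $N+1$ if $X$ meets $\{i,j\}$, and equals $N$ otherwise. It follows that label $j$ is absent from the sample with probability $1/(N+1)$ if $i\in X$ and $j\notin X$. In all other cases this probability is zero.

Let $\sigma$ be the state just before the last two items. Consider all sets $X$ that lead to $\sigma$ with positive probability. Let $I_\sigma$ be the set of labels that belong to all of them, and $O_\sigma$ the set of labels that belong to none. From state $\sigma$, label $j$ can be absent only if $i\in I_\sigma$ and $j\in O_\sigma$.

Choose $X$ uniformly and put $Y=|I_\sigma|+|O_\sigma|$. Summing over the pairs $(i,j)$ gives
$$\frac{N(N-1)}{4(N+1)}\le\mathrm E\bigl[|I_\sigma|\,|O_\sigma|\bigr]\le\frac{\mathrm E[Y^2]}4 .$$
A given state has probability at most $2^{-|I_\sigma|-|O_\sigma|}$, and there are at most $2^s$ states. Hence $\Pr(Y\ge s+v)\le2^{-v}$ for integers $v\ge1$. This gives $\mathrm E[(Y-s)_+^2]\le3$, and so
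$$\sqrt{N-2}\le\sqrt{\mathrm E[Y^2]}\le s+\sqrt3.$$

(b) Put $h=\lceil2B/k\rceil$ and $N=hk$. Run the scheme on $N$ items of weight 1, constrained only by the size bound. Suppose that it always makes fewer than $(k^2/32)^k$ tests.

Fix its random choices. At least $N/2$ items are discarded, and we let $F$ be a uniformly random $h$-element set of them. A tested set of size at most $3k$ contains more than $2k$ items of $F$ with probability at most
$$\binom{3k}{2k}\Bigl(\frac2k\Bigr)^{2k}\le\Bigl(\frac{32}{k^2}\Bigr)^k.$$
So for some $F$, adding the constraint $|S\cap F|\le2k$ changes none of the answers. On that matroid the scheme again discards all of $F$.

There are only finitely many sets $F$. Hence one of them is entirely discarded, with positive probability, on its own matroid. Continuing the stream as in the proof of Theorem 3 contradicts (8) with $\varepsilon=0$. ∎

For one or two matroids, both obstacles disappear if we accept a slightly smaller constant. Exact proportionality need not be given up.

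Fix an integer $\Lambda\ge2$. As in order sampling [17], we use random priorities. Item $i$ receives *tickets* at the times of an independent Poisson process of rate $w_i$. A list of tickets *fits* if its vector of counts per item lies in $(\Lambda-1)P_t$. This depends only on the constraint among the items in the list.

> **Algorithm 3.** Stop-PPS
>
> Maintain a list of tickets, sorted by time. For $t=1,2,\ldots$:
> 1. Merge the first $\Lambda$ tickets of item $t$ into the list.
> 2. Keep the shortest prefix that does not fit.
> 3. Forget every item that has no ticket in this prefix.
>
> To obtain a sample, let $C$ be the count vector of the list. Output a random feasible set with inclusion probabilities $C/\Lambda$.

**Theorem 8.** *For every constraint with size bound $n$, Stop-PPS stores at most $\Lambda n$ items between steps, and its inclusion probabilities are exactly proportional to the weights.*

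*Suppose also that the constraint is a matroid or the intersection of two matroids, and let $0<\varepsilon\le1/2$. Then Stop-PPS is $\varepsilon$-optimal for a suitable $\Lambda=O(\varepsilon^{-2}\log(n/\varepsilon))$. Given a feasibility oracle for each matroid, each update and each output takes time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Without its last ticket, the list fits. It therefore has at most $(\Lambda-1)n+1$ tickets. Singletons are feasible, so $C\in(\Lambda-1)P_t+P_t=\Lambda P_t$. The output is thus well defined.

Let $C(s)$ count all tickets of items $1,\ldots,t$ up to time $s$, and let $\tau$ be the first time at which they do not fit. Adding tickets cannot make a list fit, so $\tau$ can only decrease as $t$ grows. Moreover, $\Lambda$ tickets of a single item never fit. By induction, the stored count vector is $C(\tau)$.

The process $C_i(s)-w_is$ is a martingale, and $\tau$ is an integrable stopping time. Wald's identity gives
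$$\Pr(i\in S_t)=\frac{\mathrm E[C_i(\tau)]}{\Lambda}=w_i\,\frac{\mathrm E[\tau]}{\Lambda}.$$
This proves exact proportionality.

For the second assertion, truncate each matroid to rank at most $n$. By Edmonds' intersection theorem [4], $P_t$ is the intersection of their polytopes (2). Assume $\Lambda\ge8/\varepsilon$ and put $s=(1-\varepsilon/2)\Lambda\rho^*$.

If $\tau\le s$, then in one of the matroids some set of ticket-holding items, of rank $k\ge1$, has more than $(\Lambda-1)k$ tickets by time $s$. So there are $k$ tickets whose items have rank $k$ and whose span holds more than $(\Lambda-2)k\ge(1-\varepsilon/4)\Lambda k$ further tickets.

The number of tickets up to time $s$ in a fixed flat of rank $k$ is Poisson with mean at most $(1-\varepsilon/2)\Lambda k$. It exceeds $(1-\varepsilon/4)\Lambda k$ with probability at most $e^{-\varepsilon^2\Lambda k/32}$.

By the Mecke formula, specifying $k$ points of a Poisson process leaves the law of the other points unchanged. Since $sW_t\le\Lambda n$, a union bound over the two matroids and the sets of $k$ tickets gives
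$$\Pr(\tau\le s)\le2\sum_{k\ge1}\frac{\bigl(\Lambda n\,e^{-\varepsilon^2\Lambda/32}\bigr)^k}{k!}.$$
This is at most $\varepsilon/2$ when $\Lambda$ is a large enough constant times $\varepsilon^{-2}\ln(n/\varepsilon)$. Hence
$$\mathrm E[\tau]/\Lambda\ge(1-\varepsilon/2)^2\rho^*\ge(1-\varepsilon)\rho^*.$$

Linear functions can be optimized over these polytopes in polynomial time. Consequently, testing membership and writing a point as a convex combination of vertices also take polynomial time [18]. Only $O(\Lambda n)$ items are involved in any step. ∎

## 5. Example Use Case: Training Sets with Contribution Limits

Hentschel, Haas and Tian use PPS sampling to train classifiers under imbalanced losses. A record's weight is the cost of misclassifying it. For any fixed classifier, the expected number of errors on an exact PPS sample is then $\rho$ times its total cost on the full data.

Suppose that the training set may hold at most $n$ records, of which at most $c$ come from any one contributor. This is a matroid. If $V$ is the largest total weight of one contributor, then
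$$\rho^*=\min\Bigl(\frac1{\max_iw_i},\ \frac cV,\ \frac nW\Bigr).$$
Theorem 1 attains this constant with a bounded number of stored records, however many contributors there are.

Now suppose that records are product reviews, and that the sample may hold at most one review per contributor and at most one per product. Feasible sets are then matchings in a bipartite graph. The instance in the proof of Theorem 4 arises with $T=\emptyset$ and $n=2$: the review $z$ shares its contributor with $a$ and its product with $b$.

Even for samples of two reviews, therefore, no bounded reservoir attains $\rho^*$. Stop-PPS still gives an exactly proportional sample that obeys both limits, with expected size at least $1-\varepsilon$ times the best possible.

## 6. Conclusion

When storage is measured in items, the guarantee of EB-PPS extends from a size bound to every matroid, and to no other closed class of constraints. The worst-case price is $\Theta(n^2\log n)$ stored items. With a permitted loss of $\varepsilon\le1/2$, it is $\Theta(n\min\{\log(1/\varepsilon),n\log n\})$.

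Two questions remain open. One is the storage required by particular families of matroids, such as forests. The other is the best dependence on $\varepsilon$ for schemes that keep no catalog.
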